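\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\close}{\overset{y,\eps}{\approx}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Gaussian and Bootstrap Approximation for Eigenvalues:\\
Dimension-Free Rates without Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

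\begin{abstract}
Let $\hat\Sigma$ be the sample covariance matrix of $n$ i.i.d.\ centered
sub-Gaussian vectors with an arbitrary covariance matrix $\Sigma$, and let $G$ be
the Gaussian limit of $\sqrt n(\hat\Sigma-\Sigma)$. Assume that quadratic forms in
the standardized vectors have non-degenerate variances. We show that for every $j$,
the distribution functions of the $j$th eigenvalues of $\hat\Sigma$ and
$\Sigma+G/\sqrt n$ agree up to a shift of order $\tr(\Sigma)\log^C(n)/n$ and an
error of order $n^{-10}$. The shift is optimal up to the logarithm, and nothing is
assumed about the dimension, eigengaps or eigenvalue decay. We also obtain a near
$1/\sqrt n$ Berry--Esseen bound in terms of an effective rank. For sums of i.i.d.\
symmetric matrices that are bounded in Frobenius norm, we remove all conditions on
the covariance of the entries, and prove Gaussian and bootstrap approximations for
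each eigenvalue with near $1/\sqrt n$ shifts, at levels bounded away from zero.
\end{abstract}

\section{Introduction}

A basic problem in multivariate statistics is to approximate the laws of the
eigenvalues of $\hat\Sigma=\frac1n\sum_{i=1}^nx_ix_i^\top$, where the $x_i$ are
i.i.d.\ in $\R^d$ with $\E x_1x_1^\top=\Sigma$. Let $G$ be the centered Gaussian
matrix with the same covariance as $S_n=\sqrt n(\hat\Sigma-\Sigma)$. The central
limit theorem suggests comparing
\[
\lambda_j(\hat\Sigma)\qquad\text{with}\qquad\lambda_j(\tilde\Sigma),
\quad\text{where }\tilde\Sigma=\Sigma+G/\sqrt n .
\]
This comparison remains meaningful when population eigenvalues are tied or nearly
tied, in which case $\lambda_j(\hat\Sigma)$ has no linear expansion. Our aim is to
determine its accuracy when $d$ and $\Sigma$ are arbitrary.

\medskip\noindent\textbf{Prior work.}
For the largest coordinate of a sum of vectors, the corresponding problem was
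recently solved. Following \citet{CCK13} and \citet{GZ26}, near $1/\sqrt n$ rates
with unrestricted covariance were obtained by \citet{LM26} and, in sharp form, by
\citet{CCKK26}. These results reach $\lambda_1$ through a net of the sphere, at the
cost of a power of $d$. That reduction does not apply to the interior eigenvalues,
which are not convex functions of the matrix.

For eigenvalues, the fixed-dimensional theory is due to \citet{And63} and
\citet{ET91}. Dimension-free approximations are known for separated eigenvalues
\citep{JW23,YL23}. For the operator norm of $S_n$, the bounds of \citet{HXZ18}
depend on $d$, while the dimension-free bounds of \citet{LEM23}, \citet{Lop22} and
\citet{Gie23} have exponents of $n$ below $1/2$; the first two assume polynomial
eigenvalue decay. The comparison theorems of \citet{BvH24} and \citet{Tro26} cover
general matrix sums, but their errors are at least as large as the Gaussian
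concentration scale, so they do not identify distributions. Finally, for isotropic
Gaussian data, $\hat\Sigma$ and $\tilde\Sigma$ are close in total variation only
when $d^3\ll n$ \citep{BDER16}.

\medskip\noindent\textbf{Summary of results.}
Theorem~\ref{thm:main} assumes sub-Gaussian data whose standardized quadratic forms
have non-degenerate variances. It shows that for every $\Sigma$ and $j$, the laws of
$\lambda_j(\hat\Sigma)$ and $\lambda_j(\tilde\Sigma)$ agree at the resolution
$\tr(\Sigma)/n$, up to logarithms, and this resolution is optimal.
Theorem~\ref{thm:BE} is the associated Berry--Esseen bound.

Theorems~\ref{thm:gen} and~\ref{thm:boot} concern sums of general symmetric matrices
that are bounded in Frobenius norm, with a possibly singular covariance of the
entries. They give near $1/\sqrt n$ Gaussian and bootstrap approximations for each
eigenvalue and for the operator norm, at levels away from zero.

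The results have three limitations. They concern one eigenvalue at a time. The
dependence on the Frobenius bound in Theorem~\ref{thm:gen} is not claimed to be
optimal. Also, we do not decide whether a bound on the operator norm of the summands
would suffice, at the cost of powers of $\log d$.

\medskip\noindent\textbf{Proof techniques.}
Our starting point is an observation of \citet{LM26}: a change of covariance affects
a rectangle probability only through the directions $e_j$ and $e_j\pm e_l$. For an
eigenvalue with eigenvector $v$, the analogous directions are the matrices
$vw^\top+wv^\top$. To use this for non-Gaussian sums, we construct an interpolation
whose derivative is \emph{exactly} a random change of covariance, so that no third
derivatives occur. It is a continuous variant of the dropout paths in \citet{AL26}
and \citet{CCKK26}.

For Theorem~\ref{thm:main}, a Schur complement reduces the problem to a matrix whose
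size is an effective rank. Its small gaps are controlled by a bound of
\citet{APSSS17} and an integration by parts with the eigenvectors held fixed. A
leave-one-out argument, in the spirit of \citet{ESY09}, shows that the relevant
eigenvector is not aligned with any observation. This allows the change of covariance
to be bounded by truncation, as in \citet{ALPT10}.

For Theorem~\ref{thm:gen}, there is no control on gaps. Instead, a regularized
Lyapunov equation converts the change of covariance into a displacement that is
small in each fixed direction. This is related to the couplings of \citet{EMZ20}.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves
Theorems~\ref{thm:main} and~\ref{thm:BE} from lemmas that are established in
Section~\ref{sec:lemmas}. Section~\ref{sec:back} lists background results, and
Sections~\ref{sec:gen} and~\ref{sec:boot} prove the remaining theorems.

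\medskip\noindent\textbf{Notation and conventions.}
Throughout, $n\ge3$ and $L=\log n$. Eigenvalues are in decreasing order. We write
$\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm,
and $|M|=(M^*M)^{1/2}$. Symmetric matrices form a Euclidean space, and tensors
$U\otimes U'$ are identified with operators on that space. For real random variables,
$\xi\close\xi'$ means
\begin{equation}\label{eq:close}
\PP(\xi'\le y-\eps)-Cn^{-10}\le\PP(\xi\le y)\le\PP(\xi'\le y+\eps)+Cn^{-10}.
\end{equation}
The constants $c,C$, and those implicit in $\lesssim$, may change from line to line.
They depend only on $(B,\kappa)$ under Assumption~A below, and are otherwise
absolute. In the proofs we may therefore assume that $n$ is large.

An event holds \emph{with high probability} (w.h.p.) if it fails with probability
$O(n^{-q})$ for every $q$, uniformly in all other parameters. We write $\xi\prec a$
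if $|\xi|\le CL^Ca$ w.h.p. A term is \emph{negligible} if its absolute mean is
$O(n^{-q})$ for every $q$. By Cauchy--Schwarz, a variable with $L^2$ norm at most
$n^C$ is negligible on the complement of a high probability event.

\section{Main results}\label{sec:main}

\subsection{Sample covariance matrices}

\noindent\textbf{Assumption A.} We have $x_i=\Sigma^{1/2}z_i$, where the $z_i$ are
i.i.d., centered and isotropic, and for all vectors $v$ and symmetric matrices $U$,
\[
\|\ip{z_1}v\|_{\psi_2}\le B\|v\|,\qquad\Var\ip{z_1}{Uz_1}\ge\kappa^2\|U\|_F^2,
\qquad\kappa>0.
\]

This places no restriction on $\Sigma$. The variance condition holds if $z_1$ has
independent entries whose squares have variances bounded below. It also holds if
$z_1$ has an independent $\mathcal N(0,cI)$ summand, whatever the law of the rest.

\begin{theorem}\label{thm:main}
Under Assumption A, there is a constant $C=C(B,\kappa)$ such that for all $d$,
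$\Sigma$, $j\le d$ and $y\in\R$,
\[
\lambda_j(\hat\Sigma)\close\lambda_j(\tilde\Sigma)\qquad\text{with}\qquad
\eps=\frac{C\tr(\Sigma)\log^C(n)}n .
\]
\end{theorem}

The order $\tr(\Sigma)/n$ cannot be improved. For $\mathcal N(0,I_d)$ data with
$d/n\to\gamma$, we have $\lambda_1(\hat\Sigma)\to(1+\sqrt\gamma)^2$ and
$\lambda_1(\tilde\Sigma)\to1+2\sqrt\gamma$ \citep{BS10}, and these limits differ by
$\gamma$.

The theorem can resolve fluctuations that are much smaller than $n^{-1/2}$. For
example, suppose that $\Sigma=I_d$ and that $z_1$ has the fourth-order moments of a
Gaussian vector. Then $G$ is a GOE matrix, and $\lambda_1(\tilde\Sigma)$ fluctuates
on the scale $d^{-1/6}n^{-1/2}$. Hence $\lambda_1(\hat\Sigma)$ has the Tracy--Widom
limit when $d\to\infty$ and $d^{7/3}\log^{2C}(n)=o(n)$, even if the entries of $z_1$
are dependent.

\begin{theorem}\label{thm:BE}
Suppose Assumption A holds. Let $\mu_l=\lambda_l(\Sigma)$, suppose $\mu_j>0$, and put
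$r_j=j+\mu_j^{-1}\sum_{l>j}\mu_l$. Then, with $C=C(B,\kappa)$,
\[
\sup_{y\in\R}\big|\PP(\lambda_j(\hat\Sigma)\le y)-\PP(\lambda_j(\tilde\Sigma)\le y)\big|
\le\frac{C\,r_j^{3/2}\log^C(n)}{\sqrt n}.
\]
\end{theorem}

Here $r_1=\tr(\Sigma)/\|\Sigma\|$ is the usual effective rank.

\subsection{Matrix sums with general covariance}

Now let $X_1,\dots,X_n$ be any i.i.d.\ centered symmetric $d\times d$ matrices. Put
$S_n=n^{-1/2}\sum_iX_i$, and let $G$ be centered Gaussian with covariance
$\C=\E X_1\otimes X_1$. No assumption is made on $\C$.

\begin{theorem}\label{thm:gen}
There is an absolute constant $C$ with the following property. Suppose that
$\|X_1\|_F\le B$ almost surely, that $A$ is symmetric with $\|A\|_F\le B$, and that
$0<y\le B$. If $\eps=CB^3\log^C(n)/(y^2\sqrt n)$ is at most $y/4$, then
\[
\lambda_j(A+S_n)\close\lambda_j(A+G)\qquad\text{for all }j\le d.
\]
\end{theorem}

Replacing $X_i$ with $X_i\oplus(-X_i)$ covers $\|S_n\|$. Wherever the Gaussian
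statistic has a bounded density, the shift $\eps$ gives an error of the same order in
the distribution function. The theorem also gives a version of
Theorem~\ref{thm:main} for bounded data, such as those in kernel PCA, with no
variance condition.

\begin{corollary}\label{cor:bdd}
Suppose $\|x_1\|^2\le b$ almost surely, $0<y\le b$, and $n\ge C(b/y)^3\log^C(n)$,
where $C$ is absolute. Then $\lambda_j(\hat\Sigma)\close\lambda_j(\tilde\Sigma)$ for
all $j\le d$, with $\eps=Cy(b/y)^{5/2}\log^C(n)/n$.
\end{corollary}

\subsection{Bootstrap approximation}

Let $S_n^*=n^{-1/2}\sum_i\xi_i(X_i-\bar X)$, where $\bar X$ is the sample mean and
the $\xi_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the data. Let $\PP^*$
denote probability given the data.

\begin{theorem}\label{thm:boot}
Under the conditions of Theorem~\ref{thm:gen}, for each fixed $j$ and $y$, the
following holds with probability at least $1-Cn^{-10}$:
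\begin{align*}
\PP(\lambda_j(A+S_n)\le y-\eps)-Cn^{-10}&\le\PP^*(\lambda_j(A+S_n^*)\le y)\\
&\le\PP(\lambda_j(A+S_n)\le y+\eps)+Cn^{-10}.
\end{align*}
\end{theorem}

For $X_i=x_ix_i^\top-\Sigma$, the matrix $S_n^*$ can be computed from the data. Thus,
for bounded data, the theorem estimates quantiles of $\|\hat\Sigma-\Sigma\|$ without
assumptions on eigenvalue decay.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:BE}}\label{sec:proof}

Both theorems follow from a normalized statement.

\begin{proposition}\label{prop:norm}
There are constants $c_0\in(0,1/2]$ and $C$, depending on $(B,\kappa)$, with the
following property. Suppose Assumption A holds with a diagonal covariance matrix
$\Gamma\preceq I$. Let $m\ge L$ satisfy $\tr\Gamma\le m^2\le n/(CL^C)$, and let $M$
be diagonal with $|M|=m(I-\Gamma)$. Let $P$ project onto the coordinates with
$\Gamma_{ll}\ge c_0$, and put $\eps_0=CL^Cm^2/\sqrt n$. Then, for every $j$,
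\begin{align*}
\PP(\lambda_j(G-M+\eps_0P)\le0)-Cn^{-10}&\le\PP(\lambda_j(S_n-M)\le0)\\
&\le\PP(\lambda_j(G-M-\eps_0P)\le0)+Cn^{-10}.
\end{align*}
Moreover, the two Gaussian probabilities differ by at most $Cm\eps_0$.
\end{proposition}

\noindent\textbf{Reduction to Proposition~\ref{prop:norm}.}
We may assume that $\Sigma$ is diagonal and non-zero. For $y>0$ and
$0<m\le c_0\sqrt n/2$, define diagonal matrices by
\begin{equation}\label{eq:norm}
\Lambda_{ll}=\frac m{\sqrt n\,|y-\mu_l|+m\mu_l},\qquad\Gamma=\Lambda\Sigma,\qquad
M=\sqrt n\,\Lambda(yI-\Sigma).
\end{equation}
Then $\Lambda_{ll}\le1/\max(y,\mu_l)$ and $|M|=m(I-\Gamma)$. If $\Gamma_{ll}\ge c_0$,
then $|y-\mu_l|\le\mu_l/2$, and so
\begin{equation}\label{eq:back}
0\preceq\Lambda^{-1}P\preceq(2y/c_0)I .
\end{equation}
Also $\sqrt n\,\Lambda^{1/2}(\hat\Sigma-yI)\Lambda^{1/2}
=\Lambda^{1/2}S_n\Lambda^{1/2}-M$, and likewise for $\tilde\Sigma$. Such a congruence
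preserves the number of positive eigenvalues.

Put $r(y)=1+\sum_l\min(1,\mu_l/y)$ and $m^2=L^2r(y)$. If $CL^Cr(y)\le n$, the
proposition applies to the vectors $\Lambda^{1/2}x_i$. Together with~\eqref{eq:back},
it gives
\begin{gather}
\lambda_j(\hat\Sigma)\close\lambda_j(\tilde\Sigma)\quad\text{with}\quad
\eps=CL^Cy\,r(y)/n,\label{eq:loc1}\\
|\PP(\lambda_j(\hat\Sigma)\le y)-\PP(\lambda_j(\tilde\Sigma)\le y)|
\le CL^Cr(y)^{3/2}/\sqrt n.\label{eq:loc2}
\end{gather}

For Theorem~\ref{thm:main}, let $y_0=L^{C'}\tr(\Sigma)/n$ with $C'$ large, and let
$y_1=L\tr\Sigma$. On $[y_0,y_1]$ the claim is~\eqref{eq:loc1}. Apply
Lemma~\ref{lem:KL} to $x_i/\|\Sigma\|^{1/2}$ and to $(\Sigma+y_0I)^{-1/2}x_i$. It
shows that w.h.p.\ the spectra of $\hat\Sigma$ and $\tilde\Sigma$ lie in
$(-y_0,y_1)$. The remaining values of $y$ then follow by monotonicity, after adding
$2y_0$ to $\eps$.

For Theorem~\ref{thm:BE}, we may assume $CL^Cr_j\le n$. If $y\ge\mu_j/2$, then
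$r(y)\le3r_j$ and~\eqref{eq:loc2} applies. Lemma~\ref{lem:KL}, applied to the first
$j$ coordinates of $z_i$, shows that both eigenvalues exceed $\mu_j/2$ w.h.p. This
covers $y<\mu_j/2$.\qed

\medskip\noindent\textbf{Interpolation.}
The next construction applies to any i.i.d.\ centered $X_i$ with finite moments. For
$t\in(0,1)$, let $\eta_1,\dots,\eta_n$ be i.i.d.\ with law
\[
(1-t)^2\delta_1+t^2\delta_0+2t(1-t)\,\mathrm{Unif}(0,1),
\]
and take $(\eta_i)$, $(X_i)$ and $G$ to be independent. Define
\[
Y_t=\frac1{\sqrt n}\sum_{i=1}^n\eta_iX_i+\sqrt u\,G,\qquad
u=1-\E\eta_1^2=\tfrac43t-\tfrac13t^2\ge t .
\]
Let $N=nt(1-t)$ and $k_t(\alpha)=(1-2t)(1-\alpha)^2-2(1-t)(1-\alpha)$, and put
\begin{equation}\label{eq:D}
a_i=\frac{k_t(\eta_i)\1\{0<\eta_i<1\}}{2N},\qquad
D=\sum_{i=1}^n\big(a_iX_i\otimes X_i-\E\,a_iX_i\otimes X_i\big).
\end{equation}
Thus $|a_i|\le2/N$, and $a_i\ne0$ with probability at most $2N/n$.

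\begin{lemma}\label{lem:interp}
\textup{(a)} If $f$ is $C^2$ with polynomially bounded derivatives, then
$\frac d{dt}\E f(Y_t)=\E\ip D{\nabla^2f(Y_t)}$.

\textup{(b)} Let $\Psi(t,\theta)$ be $C^1$, with
$|\partial_t\Psi|\le\nu(t)\partial_\theta\Psi+\iota$ for $t\in[t_0,1-t_0]$, and let
$\bar\nu=\int_{t_0}^{1-t_0}\nu$. Then
$\Psi(1-t_0,\theta-\bar\nu)-\iota\le\Psi(t_0,\theta)\le\Psi(1-t_0,\theta+\bar\nu)+\iota$.
\end{lemma}

\subsection{The Schur complement}

We now work under the conditions of Proposition~\ref{prop:norm}, with
$X_i=x_ix_i^\top-\Gamma$. Let $t_0=L^{C_1}m^2/n\le1/4$, where $C_1$ is a large
constant that is chosen in the proof of Lemma~\ref{lem:deloc}. For
$t\in[t_0,1-t_0]$, we have $N\ge m^2$.

Write matrices in blocks, with block~1 given by the range of $P$. Its dimension is
$k\le m^2/c_0$, and $|M_{22}|\succeq(m/2)I$. Consider the convex set
\[
\mathcal K=\{Y:\|Y_{12}\|\le Cm,\ \|Y_{22}\|\le m/8\}.
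\]
Since $\|\Gamma_{22}\|\le c_0$, Lemma~\ref{lem:KL} lets us fix $c_0$ so that each of
$S_n$, $G$ and $Y_t$ lies in $\mathcal K$ w.h.p. Also, $\|Y_t\|_F\prec m^2$ by
Lemma~\ref{lem:sums}(a) and Gaussian concentration.

Let $\varphi$ be a fixed smooth function that equals $1/\alpha$ for $|\alpha|\ge1/4$.
Define
\[
R=m^{-1}\varphi\big((M_{22}-Y_{22})/m\big),\qquad
Q(Y)=Y_{11}-M_{11}+Y_{12}RY_{21},\qquad\Xi=\binom I{RY_{21}}.
\]
The Fourier transform of $\varphi'$ is bounded and decays rapidly. Hence $R$ and its
first two derivatives are bounded in operator norm, uniformly in $d$. On
$\mathcal K$, we have $R=(M_{22}-Y_{22})^{-1}$ and $\|\Xi\|\lesssim1$, and with
$\bar R=0\oplus R$,
\begin{equation}\label{eq:Qder}
\nabla Q[U]=\Xi^\top U\Xi,\qquad\nabla^2Q[U,U]=2\,\Xi^\top U\bar RU\Xi .
\end{equation}
In particular, $Q$ is $C$-Lipschitz on $\mathcal K$ in operator norm.

For $Y\in\mathcal K$, the matrix $Y-M-\theta P$ is congruent to
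$(Q(Y)-\theta I)\oplus(Y_{22}-M_{22})$. The congruence and its inverse have norm
$O(1)$, and the second block has the inertia of $-M_{22}$. So if $j'$ is $j$ minus
the number of negative entries of $M_{22}$, then
\begin{equation}\label{eq:inertia}
\lambda_j(Y-M-\theta P)\le0\iff\lambda_{j'}(Q(Y))\le\theta\qquad(Y\in\mathcal K).
\end{equation}
If $j'\notin\{1,\dots,k\}$, the left side has a constant truth value on $\mathcal K$,
and the two inequalities in the proposition are immediate. Otherwise, we rename $j'$
as $j$.

Let $W$ be a $k\times k$ symmetric matrix with density proportional to
$e^{-\tr W^2/2}$. Assumption~A gives $\Var\tr(UG)\ge\kappa^2c_0^2\|U_{11}\|_F^2$, so
$G$ has an independent summand $\kappa c_0(W\oplus0)$. Shifting $W$ by $\alpha I$
changes its law by at most $|\alpha|\sqrt k$ in total variation. This proves the last
claim of Proposition~\ref{prop:norm}.

Let $h$ be smooth and non-increasing, equal to 1 on $(-\infty,0]$ and to 0 on
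$[1/n,\infty)$, with $|h'|\lesssim n$. Our test function is
\[
f_\theta(Y)=\E_Wh\big(\lambda_j(Q(Y)+n^{-2}W)-\theta\big),\qquad
\Psi(t,\theta)=\E f_\theta(Y_t).
\]
It is $C^2$, and $|\nabla^2f_\theta(Y)[U,U]|\le n^C(1+\|Y_{12}\|)^4\|U\|^2$. From now
on, $Y$ denotes $Y_t$ plus this small independent perturbation of block~1. Merging
the two copies of $W$ gives
\[
Q(Y)=Q_0+\sigma W,\qquad\sigma^2=\kappa^2c_0^2u+n^{-4},
\]
where $W$ is independent of $(Q_0,Y_{12},Y_{22},D)$. We put $s=\sigma/m\lesssim1/m$.

\subsection{Gaps, eigenvectors and discrepancy}

Let $\lambda_a$ and $v_a$ be the eigenvalues and unit eigenvectors of $Q_0+\sigma W$,
and put
\[
\Z=\sup_{\alpha\in\R}\sum_{a=1}^k\frac s{|\lambda_a-\alpha|+s}\in[1,k].
\]

\begin{lemma}\label{lem:gaps}
The following statements hold for every fixed $Q_0$.
\begin{itemize}
\item[(a)] We have $\Z\prec1$.
\item[(b)] If $\Theta\ge0$ is a bounded function of $(\lambda_j,v_jv_j^\top)$, then
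\[
\E\Big[\Theta\sum_{b\ne j}|\lambda_b-\lambda_j|^{-1}\Big]
\lesssim s^{-1}\E\big[\Theta\Z(\Z+\|W\|/m)\big].
\]
\item[(c)] If $\Theta$ is a bounded function of $v_jv_j^\top$, then
$\E[\Theta h''(\lambda_j-\theta)]=\sigma^{-1}\E[\Theta h'(\lambda_j-\theta)\tr W]$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:deloc}
For each fixed $\theta$, we have
$\1\{|\lambda_j-\theta|\le1/n\}\max_i|\ip{x_i}{\Xi v_j}|\prec1$.
\end{lemma}

The tensor $D$ will be tested only against the quadratic forms
$q_{v,T}(U)=\ip{Uv}{TUv}$, with $T$ in the following set of symmetric matrices:
\[
\T=\{ww^\top:\|w\|\le1\}\cup\{T:\|T\|_F\le1/m\}\cup\{T_0\},\qquad
T_0=0\oplus\tfrac1{2m}M_{22}^{-1}.
\]
We call $\delta(v)=\sup_{T\in\T}|\ip D{q_{v,T}}|$ the \emph{discrepancy} at $v$.

\begin{lemma}\label{lem:disc}
Fix a constant $C_2$. W.h.p., we have $\delta(v)\le CL^Cm/\sqrt N$ simultaneously
for all $v$ with $\|v\|\le C_2$ and $\max_i|\ip{x_i}v|\le L^{C_2}$.
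\end{lemma}

\subsection{Concluding the proof of Proposition~\ref{prop:norm}}

Let $\Omega=\{Y\in\mathcal K,\ \|Y_{22}\|_F\le CL^Cm^2\}$. This event has high
probability and is independent of $W$. Its complement makes a negligible contribution
to the formula in Lemma~\ref{lem:interp}(a).

On $\Omega$, put $v=\Xi v_j$ and $w_b=\Xi v_b$. By~\eqref{eq:Qder} and second-order
perturbation theory, the second derivative of $h(\lambda_j(Q(Y))-\theta)$ in the
direction $U$ is
\begin{equation}\label{eq:hess}
h''\ip v{Uv}^2+2h'\sum_{b\ne j}\frac{\ip{w_b}{Uv}^2}{\lambda_j-\lambda_b}
+2h'\ip{Uv}{\bar RUv},
\end{equation}
where $h'$ and $h''$ are evaluated at $\lambda_j-\theta$. This formula may be used
under the expectation over $W$. Indeed, matrices with a repeated eigenvalue have
codimension two, so almost every line avoids them, and the inverse gaps are integrable
by Lemma~\ref{lem:gaps}(b).

We pair the three terms with $D$. Given everything except $W$, both
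$\ip D{q_{v,vv^\top}}$ and $\delta(v)$ are bounded functions of $v_jv_j^\top$. So
Lemma~\ref{lem:gaps}(c) applies to the first term. For the second, we use
$|\ip D{q_{v,w_bw_b^\top}}|\lesssim\delta(v)$, and then Lemma~\ref{lem:gaps}(b) with
$\Theta=|h'|\delta(v)$. For the third, the resolvent identity gives
\[
\|\bar R-2mT_0\|_F\lesssim\|Y_{22}\|_F/m^2\lesssim L^C,
\]
and hence $|\ip D{q_{v,\bar R}}|\lesssim L^Cm\,\delta(v)\lesssim L^C\delta(v)/s$.
Altogether,
\[
|\partial_t\Psi|\lesssim\frac{L^C}s\,\E\Big[\1_\Omega|h'|\,\delta(v)
\Big(\Z^2+\frac{\Z\|W\|+|\tr W|}m\Big)\Big]+n^{-10}.
\]

The factor in parentheses is $\prec1$. Lemmas~\ref{lem:deloc} and~\ref{lem:disc} give
$\1\{h'\ne0\}\delta(v)\prec m/\sqrt N$. The integrand has $L^2$ norm at most $n^C$,
and $\E|h'|=\partial_\theta\Psi$. Therefore
\[
|\partial_t\Psi|\le\frac{CL^Cm^2}{\sqrt n\,t(1-t)}\,\partial_\theta\Psi+Cn^{-10},
\]
and Lemma~\ref{lem:interp}(b) applies with $\bar\nu\lesssim L^Cm^2/\sqrt n$.

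It remains to treat the endpoints. At $t=t_0$, w.h.p.\ at most $4nt_0$ of the
$\eta_i$ differ from~1. At $t=1-t_0$, w.h.p.\ at most $4nt_0$ differ from~0. So
Lemma~\ref{lem:KL} gives
\[
\|Y_{t_0}-S_n\|+\|Y_{1-t_0}-G\|\prec m\sqrt{t_0}+m^2/\sqrt n\prec m^2/\sqrt n .
\]
Since $Q$ is Lipschitz on $\mathcal K$, this changes $\lambda_j(Q)$ by
$\prec m^2/\sqrt n$. The smoothing by $h$ and $n^{-2}W$ costs no more. Hence
$\lambda_j(Q(S_n))$ and $\lambda_j(Q(G))$ satisfy~\eqref{eq:close} at level~0 with
shift $\eps_0$, and~\eqref{eq:inertia} completes the proof.\qed

\section{Proofs of the lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\psi(\alpha)$ be the value of $\E f(Y_t)$ when $\eta_i$ is fixed at $\alpha$.
Then $\psi'(0)=0$, because $X_i$ is centered. By Taylor's formula, differentiating
the law of $\eta_i$ contributes
\[
-2(1-t)\psi(1)+2t\psi(0)+2(1-2t)\int_0^1\psi=\int_0^1k_t\psi''
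=\E\,a_i\nabla^2f(Y_t)[X_i,X_i].
\]
The first equality, applied to $\alpha^2$, shows that $u'(t)=-2\sum_i\E a_i$. By the
heat equation, the Gaussian part contributes $-\sum_i\E a_i\,\E\ip\C{\nabla^2f(Y_t)}$.
This proves (a). For (b), differentiate $\Psi(t,\theta\pm\int_{t_0}^t\nu)$ in $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
\emph{Part (a).} Partition $\R$ into intervals of length $s$. By
Lemma~\ref{lem:Wegner}, a given interval contains at most $L^2$ eigenvalues w.h.p.
Also w.h.p., all eigenvalues are within $\sigma\|W\|\lesssim sm^2$ of the spectrum of
$Q_0$. So a union bound over $O(km^2)$ intervals suffices, and it gives
$\Z\lesssim L^2\log(k+1)$.

\emph{Part (b).} Given the eigenvectors, the ordered eigenvalues have a density
proportional to
\[
\prod_{a<b}(\lambda_a-\lambda_b)\,
\exp\Big(-\frac1{2\sigma^2}\sum_a(\lambda_a-\ip{v_a}{Q_0v_a})^2\Big),
\]
which vanishes when two of them meet. For $a<j$, let
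$\psi_a=(1-(\lambda_a-\lambda_j)/(2s))_+$. Since $\Theta$ does not depend on
$\lambda_a$, integration by parts in $\lambda_a$ gives
\[
\E\,\Theta\sum_{a<j}\Big[\partial_{\lambda_a}\psi_a
+\psi_a\sum_{b\ne a}\frac1{\lambda_a-\lambda_b}
-\psi_a\frac{\ip{v_a}{Wv_a}}\sigma\Big]=0 .
\]
At most $3\Z$ of the $\psi_a$ are non-zero. So the first and third terms contribute
$O(\Z(1+\|W\|/m)/s)$ to the sum. In the second term, the indices $b<j$ contribute
$\sum_{a<b<j}(\psi_a-\psi_b)/(\lambda_a-\lambda_b)$. Each of these summands vanishes
unless $\psi_b>0$, and is at most $2/(|\lambda_a-\lambda_b|+s)$ in absolute value.
Their total is therefore $O(\Z^2/s)$.

The terms with $b\ge j$ are non-negative, and they include
$\psi_a/(\lambda_a-\lambda_j)$. Since $\psi_a\ge1/2$ when
$\lambda_a-\lambda_j\le s$, we obtain the required bound for these $a$. The
eigenvalues in $[\lambda_j-s,\lambda_j)$ are handled symmetrically, and all remaining
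ones contribute at most $2\Z/s$.

\emph{Part (c).} This is Gaussian integration by parts in the direction $I_k$, along
which the eigenvectors are constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deloc}]
Fix $i$, let $\tau=\eta_i/\sqrt n$, and put $Y'=Y-\tau X_i$. The matrix $Y'$ is
independent of $x_i$, lies in $\mathcal K$ w.h.p., and retains the summand
$\sigma W$. Let
\[
H=Y'-M-\theta P,\qquad\mathcal G=(H+\mathrm is)^{-1}.
\]
The congruence used for~\eqref{eq:inertia} shows that the ordered singular values of
$H$ are within constant factors of those of
$(Q(Y')-\theta I)\oplus(Y'_{22}-M_{22})$. Hence all but $k$ of them exceed $cm$, and
the smallest $k$ are controlled by Lemma~\ref{lem:gaps}(a). As $\Gamma\preceq I$, we
get
\[
\tr(\Gamma|\mathcal G|)\prec1/s+(k+\tr\Gamma)/m\lesssim1/s .
\]
Given $\mathcal G$, the $\psi_1$ norm of $\ip{x_i}{|\mathcal G|x_i}$ is
$O(\tr\Gamma|\mathcal G|)$, by the triangle inequality. Thus
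$\ip{x_i}{|\mathcal G|x_i}\prec1/s$, with an exponent of $L$ that does not depend on
$C_1$. Since $s\ge cL^{C_1/2}/\sqrt n$, we can choose $C_1$ so that $\tau\le s$ and,
w.h.p., $\tau\ip{x_i}{|\mathcal G|x_i}\le1/2$.

The vector $v=\Xi v_j$ satisfies $(Y-M-\lambda_jP)v=0$. If
$|\lambda_j-\theta|\le1/n$, this can be written as
\[
(H+\mathrm is)v=-\tau\ip{x_i}vx_i+e,\qquad\|e\|\lesssim s .
\]
Multiplying by $x_i^\top\mathcal G$, and using
$\mathcal G^*\mathcal G\preceq|\mathcal G|/s$, we obtain
\[
|\ip{x_i}v|\le\tfrac12|\ip{x_i}v|+C\big(s\ip{x_i}{|\mathcal G|x_i}\big)^{1/2}.
\]
The last term is $\prec1$, and a union bound over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
We may take $\|v\|\le1$. Condition on $(a_i)$. W.h.p.\ at most $4N$ of them are
non-zero, and $\sum_i(a_i-\E a_i)\prec N^{-1/2}$.

Write $T(x)=\ip x{Tx}$. Every $T\in\T$ satisfies $\|T\|\le1$ and
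$\tr(\Gamma|T|)\le1$, so $\|T(x_1)\|_{\psi_1}\lesssim1$. Thus, up to an error
$\prec N^{-1/2}$, we may center $D$ by its conditional mean. Next,
\[
q_{v,T}(X_i)=\ip{x_i}v^2T(x_i)-2\ip{x_i}v\ip{x_i}{T\Gamma v}+\ip{\Gamma v}{T\Gamma v}.
\]
The last term disappears on centering. The middle term contributes at most
$2\|\sum_ia_iX_i\|\prec m/\sqrt N$, by Lemma~\ref{lem:KL}.

For the first term, let $[\,\cdot\,]$ denote clipping to $[-\ell,\ell]$, where
$\ell=L^{2C_2+3}$. Clipping both factors changes the mean by $O(n^{-1})$, and it
leaves each $\ip{x_i}v^2$ unchanged. Lemma~\ref{lem:KL}, with $\rho=|I|L^2$ and a
union bound, shows that w.h.p.
\[
\Big\|\sum_{i\in I}x_ix_i^\top\Big\|\lesssim m^2+|I|L^2\qquad
\text{for all }I\subset\{1,\dots,n\}.
\]
In particular, $\|x_i\|^2\lesssim m^2$. Since $\|U\|_F^2\le\|U\|\tr U$ for
$U\succeq0$, each of the three types of $T\in\T$ satisfies
\[
\sum_{i\in I}|T(x_i)|\le\tr\Big(|T|\sum_{i\in I}x_ix_i^\top\Big)\le C(m^2+|I|L^2).
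\]
Taking $I=\{i:|T(x_i)|>\ell\}$ gives $\sum_i|T(x_i)-[T(x_i)]|\le Cm^2$. So clipping
changes the empirical sum by $O(\ell m^2/N)=O(\ell m/\sqrt N)$.

It remains to bound the centered sum of $a_i[T'(x_i)][T(x_i)]$, uniformly over
$T,T'\in\T$. Write the product as a difference of two squares. Symmetrization and the
contraction principle \citep[Theorem~4.12]{LT91} bound the mean of the supremum by
\[
C\ell\,\E\sup_{T\in\T}\Big|\sum_i\epsilon_ia_iT(x_i)\Big|\lesssim\ell m/\sqrt N,
\]
where the $\epsilon_i$ are random signs. Here we used Lemma~\ref{lem:KL} for the
rank-one matrices, and a second moment calculation with $\E\|x_1\|^4\lesssim m^4$ for
the others. By the bounded differences inequality, the supremum exceeds its mean by
$\prec\ell^2/\sqrt N$.
\end{proof}

\section{Background results}\label{sec:back}

\begin{lemma}\label{lem:KL}
Suppose Assumption A holds with covariance $\Gamma$, where $\|\Gamma\|\le\gamma\le1$
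and $\tr\Gamma\le m^2$. Let $c_i\in[-1,1]$ be constants, at most $n'$ of which are
non-zero. For $\rho\ge1$, with probability at least $1-2ne^{-\rho}$,
\[
\Big\|\sum_{i=1}^nc_i(x_ix_i^\top-\Gamma)\Big\|
\lesssim\sqrt{\gamma n'(m^2+\rho)}+m^2+\rho .
\]
Also, $\|G\|\lesssim\sqrt{\gamma(m^2+\rho)}$ with probability at least $1-e^{-\rho}$.
\end{lemma}

\begin{proof}
For $c_i\in\{0,1\}$ this is \citet[Theorem~9]{KL17}, with failure probability
$e^{-\rho}$. The central limit theorem then gives the bound for $G$. In general,
write $c_i=\int_0^1(\1\{c_i>\alpha\}-\1\{c_i<-\alpha\})\,d\alpha$, which involves at
most $2n$ non-empty index sets.
\end{proof}

The next result is due to \citet{APSSS17}.

\begin{lemma}\label{lem:Wegner}
For every symmetric $k\times k$ matrix $Q_0$, interval $I$ and integer $q\ge1$, the
probability that $Q_0+\sigma W$ has at least $q$ eigenvalues in $I$ is at most
$(C|I|\sqrt k/\sigma)^q/q!$.
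\end{lemma}

\begin{lemma}\label{lem:sums}
Let $\zeta_1,\dots,\zeta_n$ be independent vectors in a Euclidean space, and let
$q\ge\max(2,\log n)$.
\begin{itemize}
\item[(a)] The $L^q$ norm of $\|\sum_i(\zeta_i-\E\zeta_i)\|$ is at most $C\sqrt q$
times that of $(\sum_i\|\zeta_i\|^2)^{1/2}$.
\item[(b)] Suppose $\|\zeta_i\|\le b$, and let $U_i=\pm\zeta_i\otimes\zeta_i$ be
independent, with possibly random signs. Then the $L^q$ norm of
$\|\sum_i(U_i-\E U_i)\|$ is at most
$Cb(q\|\sum_i\E\zeta_i\otimes\zeta_i\|)^{1/2}+Cqb^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from symmetrization and the Kahane--Khintchine inequality. Part (b)
is the argument of \citet{Rud99}. After symmetrization, the noncommutative Khintchine
inequality on the span of the $\zeta_i$ gives the bound $Cb\sqrt{q\beta}$, where
$\beta$ is the $L^q$ norm of $\|\sum_i\zeta_i\otimes\zeta_i\|$. Applying this with
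all signs positive gives
$\beta\lesssim\|\sum_i\E\zeta_i\otimes\zeta_i\|+qb^2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:gen} and Corollary~\ref{cor:bdd}}\label{sec:gen}

By scaling, we may take $y=1$, so that $B\ge1$. Put $w=B^3/\sqrt n$. The hypothesis
on $\eps$ gives $wL^3\le1$. We use the interpolation of Section~\ref{sec:proof} on
$[t_0,1-t_0]$, now with $t_0=L^2/n$. Write $G=\C^{1/2}Z$, where $Z$ is a standard
Gaussian symmetric matrix, and put
\[
H=A+Y_t=H_0+\sqrt u\,G .
\]
Lemma~\ref{lem:sums}(a) and Gaussian concentration give $\|H_0\|_F+\|G\|_F\prec B$.

\subsection{A decomposition of the discrepancy}

Let $\mathfrak m$ be the linear map on tensors given by
$\mathfrak m(U\otimes U')=UU'$.

\begin{lemma}\label{lem:lyap}
There are self-adjoint operators $K$ and $E$, independent of $Z$, such that
$D=\frac12(\C^{1/2}K+K\C^{1/2})+E$ and
\begin{equation}\label{eq:E}
\|E\|\prec B^2/N,\qquad\|E\|_F+\|\mathfrak m(E)\|_F\prec B^2/\sqrt N .
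\end{equation}
Moreover, the matrix $V=KZ$ satisfies $\|HVH\|_F\prec B^3/\sqrt N$.
\end{lemma}

\begin{proof}
Let $\beta=B/\sqrt N$ and $\mathcal B=\C^{1/2}+\beta I$, and define
\[
K=2\int_0^\infty e^{-\tau\mathcal B}De^{-\tau\mathcal B}\,d\tau,\qquad E=\beta K .
\]
Then $\mathcal BK+K\mathcal B=2D$, which is the stated decomposition.

The integrand has the form~\eqref{eq:D}, with $X_i$ replaced by
$X_i^\tau=e^{-\tau\mathcal B}X_i$. Put $b_\tau=\min(B,1/\tau)$. Spectral calculus
gives
\[
\|X_i^\tau\|_F\le Be^{-\beta\tau},\qquad
\|\C^{1/2}X_i^\tau\|_F\le Bb_\tau e^{-\beta\tau},\qquad
\|\E X_i^\tau\otimes X_i^\tau\|\le b_\tau^2e^{-2\beta\tau}.
\]
Take $q=L^2$. By Lemma~\ref{lem:sums}(b) with $\zeta_i=|a_i|^{1/2}X_i^\tau$, the
operator norm of the integrand has $L^q$ norm
$O(e^{-2\beta\tau}(Bb_\tau\sqrt{q/N}+B^2q/N))$. Since
$\int_0^\infty b_\tau e^{-2\beta\tau}d\tau\lesssim L$, Minkowski's inequality gives
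$\|K\|\prec B/\sqrt N$, and hence the first bound in~\eqref{eq:E}. The $L^q$ norm of
$(\sum_ia_i^2)^{1/2}$ is $O(N^{-1/2})$. So the same argument with
Lemma~\ref{lem:sums}(a) gives the second bound, as well as
\[
\|J\|_F\prec B^2/\sqrt N,\qquad\text{where }J=\mathfrak m(\C^{1/2}K)=\E_Z(GV).
\]

Now condition on everything except $Z$. For fixed matrices $H_1,H_2$, summing the
variances of the entries gives
\begin{equation}\label{eq:dec}
\E_Z\|H_1VH_2\|_F^2\le\|K\|^2\|H_1\|_F^2\|H_2\|_F^2 .
\end{equation}
By Wick's formula, $HVH$ is the sum of its Wick-ordered version and
\[
\sqrt u\,(JH+HJ^\top)+u\,\E_{G'}(G'VG'),
\]
where $G'$ is an independent copy of $G$. Each Wick-ordered monomial has $L^2$ norm
at most $\sqrt6$ times that of the same monomial with independent Gaussian factors.
So~\eqref{eq:dec} bounds the conditional $L^2$ norm of $\|HVH\|_F$ by
\[
C\|K\|(\|H_0\|_F+B)^2+C\|J\|_F(\|H_0\|_F+B)\prec B^3/\sqrt N .
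\]
Hypercontractivity for Gaussian polynomials of degree three completes the proof.
\end{proof}

\subsection{Concluding the proof of Theorem~\ref{thm:gen}}

Let $\ell(\alpha)=1/(1+e^{-\alpha})$. Let $\omega$ be smooth and non-decreasing,
equal to 0 on $(-\infty,1/4]$ and to 1 on $[1/2,\infty)$. For
$\theta\in[3/4,5/4]$, define
\[
\chi(\alpha)=\omega(\alpha)\,\ell\Big(\frac{\alpha-\theta}w\Big),\qquad
\phi(\alpha)=\ell\big(L^2(j-\tfrac12-\alpha)\big),\qquad
f_\theta(Y)=\phi(\tr\chi(A+Y)),
\]
and put $\Psi(t,\theta)=\E f_\theta(Y_t)$. Let $k$ be the number of eigenvalues of
$H$ above $1/8$, so that $k\le64\|H\|_F^2\prec B^2$. Up to negligible terms,
\begin{equation}\label{eq:sandwich}
\1\{\lambda_j(H)\le\theta-wL^2\}\le f_\theta(Y_t)\le\1\{\lambda_j(H)\le\theta+wL^2\}.
\end{equation}

Put $g=\chi'\ge0$ and $p=|\phi'|\tr g(H)$, where the derivatives of $\phi$ are
evaluated at $\tr\chi(H)$. The function $g$ is within $O(n^{-q})$ of a logistic
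density of scale $w$ in $C^1$ norm, for every $q$. Hence, again up to negligible
terms,
\[
p=\partial_\theta f_\theta,\qquad g\le1/w,\qquad
|g[\alpha,\alpha']|\le(g(\alpha)+g(\alpha'))/w,
\]
where $g[\cdot,\cdot]$ is the divided difference. We omit such terms below.

Lemmas~\ref{lem:interp}(a) and~\ref{lem:lyap}, and integration by parts in $Z$, give
\begin{equation}\label{eq:two}
\partial_t\Psi=u^{-1/2}\E\big[\phi'\tr(g(H)V)\big]+\E\ip E{\nabla^2f_\theta}.
\end{equation}
Let $\lambda_a,v_a$ now be the eigenvalues and eigenvectors of $H$. If
$g(\lambda_a)>0$, then $\lambda_a\ge1/4$, and so $|\ip{v_a}{Vv_a}|\le16\|HVH\|$. The
first integrand in~\eqref{eq:two}, including the factor $u^{-1/2}$, is therefore
$\prec pB^3/\sqrt{Nu}$.

For the second, we have
\[
\nabla^2f_\theta[U,U]=\phi''\,(\tr g(H)U)^2
+\phi'\sum_{a,b}g[\lambda_a,\lambda_b]\ip{v_a}{Uv_b}^2 .
\]
Since $|\phi''|\le L^2|\phi'|$, the first term contributes at most $L^2p\|E\|/w$.
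The pairs with $\lambda_a,\lambda_b>1/8$ contribute at most $2kp\|E\|/w$. The
remaining pairs sum to
\[
2\phi'\sum_ag(\lambda_a)\sum_{b:\lambda_b\le1/8}
\frac{\ip{v_a}{Uv_b}^2}{\lambda_a-\lambda_b}
=2\phi'\sum_ag(\lambda_a)\Big(\frac{\ip{v_a}{U^2v_a}}{\lambda_a}
+\ip{Uv_a}{R_aUv_a}\Big).
\]
Here $R_a$ has eigenvalues $\1\{\lambda_b\le1/8\}/(\lambda_a-\lambda_b)-1/\lambda_a$,
which are at most $32|\lambda_b|$ in absolute value. So these pairs contribute at
most $Cp(\|\mathfrak m(E)\|+\|E\|_F\|H\|_F)$.

Combining these estimates with~\eqref{eq:E}, we get
\[
|\partial_t\Psi|\le CL^C\Big(\frac{B^3}{\sqrt{Nu}}+\frac{B^4}{Nw}\Big)\partial_\theta\Psi
+Cn^{-10}\le\frac{CL^Cw}{t(1-t)}\,\partial_\theta\Psi+Cn^{-10}.
\]
Thus Lemma~\ref{lem:interp}(b) applies with $\bar\nu\lesssim L^Cw$, and the condition
$\eps\le1/4$ keeps $\theta$ in $[3/4,5/4]$. Finally, Lemma~\ref{lem:sums}(a) gives
\[
\|Y_{t_0}-S_n\|_F+\|Y_{1-t_0}-G\|_F\prec B/\sqrt n .
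\]
Weyl's inequality and~\eqref{eq:sandwich} complete the proof.\qed

\begin{proof}[Proof of Corollary~\ref{cor:bdd}]
Put $r=b/y$, and use the normalization~\eqref{eq:norm} with $m=L^2r$ and $c_0=1/2$.
The normalized summands have Frobenius norm at most $2r$. So the normalized Gaussian
matrix $G'=\Lambda^{1/2}G\Lambda^{1/2}$ satisfies $\|G'\|\le m/16$ w.h.p. Also,
\[
\|mI-M\|_F^2\le4m^2\sum_l\min(1,\mu_l/y)\le4m^2r .
\]
Apply Theorem~\ref{thm:gen} at level $m$, with $A=mI-M$ and $B=2m\sqrt r$. Up to
$Cn^{-10}$, it places $\PP(\lambda_j(\hat\Sigma)\le y)$ between the two probabilities
$\PP(\lambda_j(G'-M\pm\eps'I)\le0)$, where $\eps'=CL^Cr^{5/2}/\sqrt n\le m/16$.
By~\eqref{eq:inertia} and the Lipschitz property of $Q$, we may replace $\eps'I$ by
$C\eps'P$. Then~\eqref{eq:back} gives the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:boot}}\label{sec:boot}

The matrix $S^\circ=n^{-1/2}\sum_i\xi_iX_i$ satisfies
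$\|S^\circ-S_n^*\|_F\prec B/\sqrt n$. Given the data, consider the Gaussian
interpolation $Y_t=\sqrt{1-t}\,S^\circ+\sqrt t\,G$. Lemma~\ref{lem:interp}(a) holds
for it conditionally, with $D$ as in~\eqref{eq:D} and $a_i=-1/(2n)$. All the bounds
of Section~\ref{sec:gen} therefore hold with $N=n$ and $u=t$. The integration by
parts in~\eqref{eq:two} also remains valid given the data.

Hence $\Psi^*(t,\theta)=\E^*f_\theta(Y_t)$ satisfies the same differential
inequality, with $Cn^{-10}$ replaced by a non-negative random variable of mean
$O(n^{-20})$. The errors at the endpoints have means of the same order. Integrate
along the two deterministic curves in the proof of Lemma~\ref{lem:interp}(b), and
apply Markov's inequality. With probability at least $1-Cn^{-10}$, the conditional
law of $\lambda_j(A+S_n^*)$ and the law of $\lambda_j(A+G)$
satisfy~\eqref{eq:close}. Now apply Theorem~\ref{thm:gen}, with $2B$ in place of $B$,
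at the two levels shifted by a constant multiple of $\eps$. This gives the result
after increasing $C$.\qed

\section{Statement on AI use}

The results, proofs and text of this paper were produced by an AI system. They have
not been checked by a human referee or verified formally.

\end{document}
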